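\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\allowdisplaybreaks[4]

\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\hc}{\widehat{\Theta}_c}
\newcommand{\ha}{\widehat{\Theta}_a}
\newcommand{\tc}{\widetilde{\Theta}_c}
\newcommand{\ta}{\widetilde{\Theta}_a}
\newcommand{\hW}{\widehat{W}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\ox}{\overline{x}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{A Short Convergence Proof for Adaptive Observation-Based Reinforcement Learning on a Compact Operating Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a corrected form of the closed-loop convergence theorem of Ran and Xie for observer-based reinforcement learning (RL). A correction is unavoidable: we exhibit a scalar plant that meets all hypotheses of the theorem, and all gain conditions in its proof, but whose state diverges. Our proof measures the actor and critic weights from zero instead of from their ideal values, so that the cubic terms cancel identically. It uses the original excitation condition, a weakened form of one of the three original gain conditions, and three explicit implementation conditions. The weights are then bounded however the plant moves. For a sufficiently fast observer, all conclusions of the original theorem follow whenever the state stays in the operating region, and a level set test guarantees that it does. Practical convergence of the state and the policy is also proved when the initial estimation errors and the approximation residual are small, the actor gain is large, and the level set test is passed.
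\end{abstract}

\section{Introduction}

Reinforcement learning (RL) allows a controller to approximate an optimal policy while the plant is running. The policy under training also drives the plant, so the stability of the plant and that of the learning process are usually analyzed together.

A continuous-time formulation of RL was given in \cite{Doya}. In \cite{VL}, actor and critic neural networks (NNs) were tuned simultaneously under persistence of excitation (PE). In \cite{KWD,KRD}, PE was relaxed by evaluating the Bellman error (BE) at points away from the trajectory, with a model that can be identified by concurrent learning (CL) \cite{Chow}. An output-feedback design appeared in \cite{Self}. In \cite{RX}, Ran and Xie obtained both the state and the model from a concurrent learning adaptive extended observer (CL-AEO). Their main result \cite[Theorem 2]{RX} asserts that the observer converges in closed loop and that the state and the NN weight errors are uniformly ultimately bounded (UUB).

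The proofs in \cite{KWD,KRD,RX} share one plan. The BE is expanded about the unknown ideal weights, the value function and the squared errors are added into a single Lyapunov function, and the cross terms are dominated by conditions on the gains. The same expansion is used in recent work such as \cite{Sath}. Besides being long, this argument must keep the state in the region where its estimates hold. A condition for this purpose is imposed in \cite{KRD}, but not in \cite{RX}. Related difficulties are known. In \cite{Osi}, a different actor-critic scheme was refuted by an example, and its critic was then analyzed under the assumption of a stabilized plant. In \cite{You}, BE minimization was shown to be able to select a nonstabilizing solution.

It turns out that \cite[Theorem 2]{RX} is false as printed, so the statement proved here is necessarily a corrected one. The positive results use the excitation condition of \cite{RX} and three implementation conditions C1--C3, which concern the growth of the input gain, the recorded data, and the saturation of the least-squares gain. The contributions are threefold:

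\begin{enumerate}[1)]
\item Under a single gain inequality, the NN weights are bounded by a direct computation that involves neither the plant state, nor the ideal weights, nor the Hamilton--Jacobi--Bellman (HJB) equation. For a fast observer, every conclusion of \cite[Theorem 2]{RX} then holds unless the state leaves the operating region, which a level set test rules out (Theorem 2).
\item For small initial estimation errors, a small approximation residual, a large actor gain, and a fast observer, the same test yields practical convergence of the state and the policy (Theorem 3). This covers open-loop unstable plants.
\item In a scalar example the state does leave the operating region, although all hypotheses and gain conditions of \cite{RX} hold (Proposition 1).
\end{enumerate}

Several ingredients are borrowed. The observer analysis uses the two Lyapunov functions of \cite{RX}, with the saturation and scaling techniques of \cite{EK,FK} and the CL estimate of \cite{Chow}. The compensating term in the actor law goes back to \cite{VL,KWD}, where it removes a cubic term in the weight errors, and the leakage term is the $\sigma$-modification \cite{IS}. The step that we believe to be new is to apply this cancellation to the weights themselves, which separates the learning process from the plant.

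Section \ref{Sec2} formulates the problem. Sections \ref{Sec3} and \ref{Sec4} treat the observer and the closed loop. The counterexample is in Section \ref{Sec5}, and conclusions are drawn in Section \ref{Sec6}.

\section{Problem Formulation}\label{Sec2}

\subsection{Notations and Definitions}

A subscript $x$ denotes a Jacobian, and $\|\cdot\|$ is the Euclidean or induced norm. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the plant, the design data, and a bound on the initial conditions. They never depend on time, on the length of the interval considered, or on the observer parameter $\varepsilon\in(0,1)$.

Solutions are maximal and absolutely continuous, and differential relations hold almost everywhere. Signals defined for all $t\ge0$ are called UUB if they are bounded and remain in a fixed ball after a fixed time, uniformly in small $\varepsilon$ and in the bounded set of initial conditions considered. We repeatedly use the fact that $\dot v\le-\kappa v+b(t)$ implies
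\begin{equation}\label{cmp}
v(t)\le e^{-\kappa t}v(0)+\int_0^te^{-\kappa(t-s)}b(s)\,\mathrm{d}s .
\end{equation}

\subsection{Problem Statement}

The plant is
\begin{equation}\label{plant}
\dot x=Ax+B\left[W\T\Phi(x)+g(x)u\right],\qquad y=x_1,
\end{equation}
where $x\in\mathbb{R}^n$, $u\in\mathbb{R}$, $Ax=[x_2,\ldots,x_n,0]\T$, and $B=[0,\ldots,0,1]\T$. The vector $W\in\mathbb{R}^m$ is unknown, $\Phi$ and $g$ are continuously differentiable, and $g$ is bounded away from zero. Write $x_{n+1}=W\T\Phi(x)$. The operating region is $\X=\{x:\|x\|\le\tau_x+1\}$, and $\|x(0)\|<\tau_x$.

The cost is $\int_0^\infty(Q(x)+Ru^2)\,\mathrm{d}t$, with $R>0$ and $Q$ continuous and positive definite. As in \cite{RX}, the value function $V^*\ge0$, $V^*(0)=0$, is taken to be a continuously differentiable solution of the HJB equation
\begin{gather}
V^*_x\left[Ax+B(W\T\Phi+gu^*)\right]+Q+R{u^*}^2=0,\label{hjb}\\
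u^*=-\tfrac{1}{2R}\,g\,V_x^*B.\label{ustar}
\end{gather}
It is represented as $V^*=\Theta\T\psi+\varsigma$, with a continuously differentiable basis $\psi:\mathbb{R}^n\to\mathbb{R}^r$, an ideal weight $\Theta$, and $\|\varsigma_x\|\le\bar\varsigma$ on $\X$.

The scheme recalled below generates estimates $\hx_i$ and $\hW$, a critic weight $\hc$, and an actor weight $\ha$. Let $\tW=W-\hW$, $\tc=\hc-\Theta$, and $\ta=\ha-\Theta$. The conclusions of \cite[Theorem 2]{RX} are the following.

\emph{Property P1 (Observer Convergence):} For any $\sigma,T_0>0$ and all sufficiently small $\varepsilon$,
\begin{gather*}
|x_i(t)-\hx_i(t)|\le\sigma,\quad 1\le i\le n+1,\ t\ge T_0,\\
\limsup_{t\to\infty}\|\tW(t)\|\le\sigma .
\end{gather*}

\emph{Property P2 (Boundedness):} For all sufficiently small $\varepsilon$, the signals $x$, $\tc$, and $\ta$ are UUB.

The problem is to determine when P1 and P2 hold.

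\section{Concurrent Learning-Based Adaptive Observation}\label{Sec3}

\subsection{Observer Design}

Let $s^{n+1}+l_1s^n+\cdots+l_{n+1}$ be a Hurwitz polynomial. Let $E$ be its companion matrix, with first column $-[l_1,\ldots,l_{n+1}]\T$ and ones on the superdiagonal. Put $\Gamma_1=[l_1/\varepsilon,\ldots,l_n/\varepsilon^n]\T$ and $\Gamma_2=l_{n+1}/\varepsilon^{n+1}$, and let $\Gamma_3$ be symmetric positive definite. The CL-AEO of \cite{RX} is
\begin{equation}\label{obs}
\left\{\begin{aligned}
\dot{\hx}&=A\hx+\Gamma_1(x_1-\hx_1)+B[\hx_{n+1}+g(\hx)u],\\
\dot{\hx}_{n+1}&=\Gamma_2(x_1-\hx_1),\\
\ox_i&=M_i\varrho(\hx_i/M_i),\quad 1\le i\le n+1,\\
\dot{\hW}&=\Gamma_3\sum_{j=0}^p\Phi(\ox^j)\left(\ox^j_{n+1}-\hW\T\Phi(\ox^j)\right).
\end{aligned}\right.
\end{equation}
Here $\varrho$ is smooth, odd, and bounded, equals the identity on $[-1,1]$, and satisfies $0<\varrho'\le1$. The levels $M_i>0$ satisfy $M_i\ge\sup_{x\in\X}|x_i|$. Hence $\ox=[\ox_1,\ldots,\ox_n]\T$ and $\ox_{n+1}$ are always bounded, and
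\begin{equation}\label{sat}
|x_i-\ox_i|\le|x_i-\hx_i|\quad\text{whenever }x\in\X .
\end{equation}

The index $j=0$ denotes the current sample $(\ox,\ox_{n+1})$. The indices $j\ge1$ denote recorded samples, which form the history stack $Z=[\Phi(\ox^1),\ldots,\Phi(\ox^p)]$. At instants $t_1<t_2<\cdots$ without finite accumulation point, a recorded sample is replaced by the current one if this increases $\lambda_{\min}(ZZ\T)$. Two conditions are imposed.

\emph{Condition C1:} $|g(z)|\le C(1+\|z\|)$ for all $z\in\mathbb{R}^n$.

\emph{Condition C2:} The initial samples are bounded, and they satisfy $|\ox^j_{n+1}-W\T\Phi(\ox^j)|\le C\varepsilon$ and $ZZ\T\ge\lambda I$. The numbers $\lambda>0$ and $t_1>0$ do not depend on $\varepsilon$.

\emph{Remark 1 (Role of C1 and C2):} Condition C1 controls the term $(g(x)-g(\hx))u$ during peaking, a term that is missing from the error equation in \cite{RX}. It can always be enforced by cutting off $g$ outside a large ball in the observer. Condition C2 is the rank condition of \cite[Theorem 2]{RX} together with the requirement, used tacitly in its proof, that the stack hold no inaccurate initial or transient data. Such data can bias CL estimates \cite{KRCD}.

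\subsection{Convergence Analysis}

\emph{Theorem 1:} Consider (\ref{plant}) and (\ref{obs}) under C1 and C2.
\begin{enumerate}[(a)]
\item For every input and every $\varepsilon$, $\|\tW\|\le C$ as long as the solution exists.
\item Suppose that $x\in\X$ and $|u|\le C$ on $[0,\tau)$, where $\tau\le\infty$. For all $\varepsilon$ below a threshold independent of $\tau$, the observer state is bounded on $[0,\tau)$, and on this interval
\begin{gather}
|x_i-\hx_i|\le C\varepsilon,\quad 1\le i\le n+1,\ t\ge\sqrt\varepsilon,\label{xerr}\\
\|\tW(t)\|^2\le C\left(e^{-\kappa t}\|\tW(0)\|^2+\sqrt\varepsilon\right).\label{Werr}
\end{gather}
In particular, P1 holds if $\tau=\infty$.
\end{enumerate}

\emph{Proof:} Let $V_W=\tW\T\Gamma_3^{-1}\tW$ and
\[
b=\sum_{j=0}^p\Phi(\ox^j)\left(\ox^j_{n+1}-W\T\Phi(\ox^j)\right).
\]
The recording rule preserves $ZZ\T\ge\lambda I$, so
\begin{equation}\label{VW}
\dot V_W\le-2\lambda\|\tW\|^2-2\tW\T b\le-\kappa V_W+C\|b\|^2 .
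\end{equation}
The saturation gives $\|b\|\le C$, and (a) follows from (\ref{cmp}).

For (b), put $\eta_i=(x_i-\hx_i)/\varepsilon^{n+1-i}$, $1\le i\le n+1$. Then $\dot\eta=E\eta/\varepsilon+h$, where the only nonzero entries of $h$ are
\[
h_n=(g(x)-g(\hx))u/\varepsilon,\qquad h_{n+1}=W\T\Phi_x(x)\dot x .
\]
For $x\in\X$ we have $|g(x)-g(\hx)|\le C\|x-\hx\|$, by differentiability if $\|x-\hx\|\le1$ and by C1 otherwise. Since $\|x-\hx\|\le\varepsilon\|\eta\|$, it follows that $\|h\|\le C(1+\|\eta\|)$. Let $PE+E\T P=-I$ and $V_\eta=\eta\T P\eta$. For small $\varepsilon$,
\[
\dot V_\eta\le-\frac{\|\eta\|^2}{\varepsilon}+C\|\eta\|(1+\|\eta\|)\le-\frac{\kappa}{\varepsilon}V_\eta+C\varepsilon .
\]
Thus $\|\eta(t)\|^2\le C(\varepsilon^{-2n}e^{-\kappa t/\varepsilon}+\varepsilon^2)$, which gives boundedness and (\ref{xerr}).

By (\ref{sat}) and (\ref{xerr}), $|\ox_{n+1}-W\T\Phi(\ox)|\le C\varepsilon$ on $[\sqrt\varepsilon,\tau)$. If $\sqrt\varepsilon\le t_1$, every recorded sample obeys the same bound. Hence $\|b\|\le C$ before time $\sqrt\varepsilon$ and $\|b\|\le C\varepsilon$ afterwards, and (\ref{Werr}) follows from (\ref{VW}) and (\ref{cmp}). \hfill$\blacksquare$

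\section{Reinforcement Learning-Based Approximate Optimal Control}\label{Sec4}

This section recalls the controller of \cite{RX} and analyzes the closed loop.

\subsection{Control Design}

The control is $u=\widehat u(\ox)$, where
\begin{equation}\label{ctrl}
\widehat u(z)=-\tfrac1{2R}\,g(z)\,\ha\T\psi_x(z)B .
\end{equation}
The BE is evaluated at $z_0=\ox$ and at fixed points $z_1,\ldots,z_N$, with weights $w_0=k_{c1}$ and $w_i=k_{c2}/N$ for $i\ge1$. Because of the saturation, all $z_i$ lie in a fixed compact set $\K\supset\X$, whatever the plant does. For $0\le i\le N$, define
\begin{align}
G(z)&=R^{-1}g(z)^2\psi_x(z)BB\T\psi_x\T(z),\nonumber\\
\mu_i&=\psi_x(z_i)\left[Az_i+B\left(\hW\T\Phi(z_i)+g(z_i)\widehat u(z_i)\right)\right],\nonumber\\
\rho_i&=1+\gamma\mu_i\T\Gamma\mu_i,\nonumber\\
\delta_i&=\mu_i\T\hc+Q(z_i)+\tfrac14\ha\T G(z_i)\ha .\label{BE}
\end{align}
The last term of the BE $\delta_i$ equals $R\widehat u(z_i)^2$. The update laws are
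\begin{align}
\dot{\widehat\Theta}_c={}&-\Gamma\sum_{i=0}^N\frac{w_i}{\rho_i}\mu_i\delta_i,\label{critic}\\
\dot{\widehat\Theta}_a={}&-k_{a1}(\ha-\hc)-k_{a2}\ha\nonumber\\
&+\sum_{i=0}^N\frac{w_i}{4\rho_i}(\mu_i\T\hc)\,G(z_i)\ha,\label{actor}\\
\dot\Gamma={}&\chi\left(\beta\Gamma-k_{c1}\Gamma\mu_0\mu_0\T\Gamma/\rho_0^2\right).\label{gain}
\end{align}
All scalar gains are positive, and $\Gamma(0)$ is symmetric with $0<\Gamma(0)\le\overline\gamma I$. In \cite{RX}, $\chi$ is written as the indicator of $\{\|\Gamma\|\le\overline\gamma\}$. This discontinuous law needs an interpretation at the boundary, and we use the following one.

\emph{Condition C3:} $\chi=1$ for $t<t^*$ and $\chi=0$ for $t\ge t^*$, where $t^*\in[0,\infty]$ is the first instant at which the law with $\chi=1$ would take $\|\Gamma\|$ above $\overline\gamma$.

Thus $\Gamma\le\overline\gamma I$. Equation (\ref{gain}) is equivalent to
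\begin{equation}\label{inv}
\tfrac{\mathrm d}{\mathrm dt}\Gamma^{-1}=\chi\left(-\beta\Gamma^{-1}+k_{c1}\mu_0\mu_0\T/\rho_0^2\right).
\end{equation}
Integrating this equation shows that $\Gamma$ stays positive definite and that
\begin{equation}\label{low}
\|\Gamma^{-1}(t)\|\le\|\Gamma^{-1}(0)\|+\frac{k_{c1}}\beta\sup_{s\le\min\{t,t^*\}}\|\mu_0(s)\|^2 .
\end{equation}

\subsection{Convergence Analysis}

The excitation condition is that of \cite{RX}.

\emph{Assumption A1:} Along the solution, $\frac1N\sum_{i=1}^N\mu_i\mu_i\T/\rho_i\ge cI$ for a constant $c>0$ independent of $\varepsilon$.

It enters through one inequality. For $v\in\mathbb{R}^r$, $s_i=\mu_i\T v$, and arbitrary real numbers $e_i$,
\begin{multline}\label{key}
v\T\left(\tfrac{\mathrm d}{\mathrm dt}\Gamma^{-1}\right)v-2\sum_{i=0}^N\frac{w_i}{\rho_i}s_i(s_i+e_i)\\
\le\sum_{i=0}^Nw_ie_i^2-k_{c2}c\|v\|^2-\chi\beta\,v\T\Gamma^{-1}v .
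\end{multline}
Indeed, $-2s_i(s_i+e_i)\le e_i^2-s_i^2$ and $\rho_i\ge1$. The term $-w_0s_0^2/\rho_0$ absorbs the positive term coming from (\ref{inv}), and A1 applies to the terms with $i\ge1$.

Let $\tau$ be the supremum of the times up to which the solution exists with $x\in\X$. For $d\ge0$, define
\begin{multline*}
\ell(d)=\max\big\{V^*(x):\ x\in\X,\\
4RQ(x)\le g(x)^2\left(d\|\psi_x(x)B\|+\bar\varsigma\right)^2\big\}.
\end{multline*}
As shown below, an actor error of size $d$ cannot stop $V^*$ from decreasing above the level $\ell(d)$. The \emph{level set test} for a number $d_0$ is
\begin{equation}\label{test}
\max\{V^*(x(0)),\,\ell(d_0)\}<\min_{x\in\partial\X}V^*(x).
\end{equation}

\emph{Lemma 1:} Assume C1--C3. Suppose that $\|\ta\|\le d_0$ and $\|\hc\|+\|\Gamma^{-1}\|\le C$ on $[0,\tau)$, with $d_0$ independent of $\varepsilon$. Fix $d\ge0$ and $\bar\ell>\ell(d)$. Then for all sufficiently small $\varepsilon$:
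\begin{enumerate}[(a)]
\item $\tau=\infty$ if $x$ does not leave $\X$, and this is the case if (\ref{test}) holds;
\item if $\tau=\infty$ and $\|\ta\|\le d$ for $t\ge T$, then $V^*(x)\le\bar\ell$ for $t\ge T+C$.
\end{enumerate}

\emph{Proof:} By (\ref{ctrl}), $|u|\le C$ on $[0,\tau)$, so Theorem 1 bounds all remaining signals there. Hence $\tau<\infty$ only if the solution continues past $\tau$ and $x$ leaves $\X$, with $x(\tau)\in\partial\X$.

Completing the square with (\ref{hjb}) and (\ref{ustar}) gives the classical identity
\[
\dot V^*=-Q(x)-Ru^2+R\left(u-u^*(x)\right)^2 .
\]
If $\|\ta\|\le d$, then
\[
4R^2\left(\widehat u(x)-u^*(x)\right)^2\le g(x)^2\left(d\|\psi_x(x)B\|+\bar\varsigma\right)^2 .
\]
So $Q-R(\widehat u(x)-u^*)^2\ge2\nu$ on the compact set $\{x\in\X:V^*\ge\bar\ell\}$, for some constant $\nu>0$. By (\ref{sat}), (\ref{xerr}), and uniform continuity, $u-\widehat u(x)\to0$ uniformly on $[\sqrt\varepsilon,\tau)$ as $\varepsilon\to0$. For small $\varepsilon$, therefore,
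\begin{equation}\label{dec}
\dot V^*\le-\nu\quad\text{if }t\in[\sqrt\varepsilon,\tau),\ \|\ta\|\le d,\ V^*\ge\bar\ell .
\end{equation}
This proves (b). If (\ref{test}) holds, apply (\ref{dec}) with $d_0$ in place of $d$ and with a level strictly between the two sides of (\ref{test}). Since $\|\dot x\|\le C$, this level is not reached before time $\sqrt\varepsilon$, and by (\ref{dec}) it is not exceeded afterwards. So $x$ cannot reach $\partial\X$. \hfill$\blacksquare$

To state the main result, let
\[
V_\Theta=\hc\T\Gamma^{-1}\hc+\|\ha\|^2,\qquad q=(k_{c1}+k_{c2})\max_\K Q^2 .
\]

\emph{Theorem 2:} Consider the plant (\ref{plant}), the observer (\ref{obs}), and the controller (\ref{ctrl})--(\ref{gain}). Assume C1--C3, A1, and
\begin{equation}\label{gc}
k\triangleq k_{c2}c-k_{a1}/2>0 .
\end{equation}
\begin{enumerate}[(a)]
\item There is $\underline\gamma>0$ such that, for every $\varepsilon$ and as long as the solution exists, $\Gamma\ge\underline\gamma I$ and
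\begin{equation}\label{main}
V_\Theta(t)\le e^{-\kappa_0t}V_\Theta(0)+(1-e^{-\kappa_0t})\,q/\kappa_0,
\end{equation}
where $\kappa_0=\min\{k\underline\gamma,2k_{a2}\}$.
\item For sufficiently small $\varepsilon$, the solutions whose state does not leave $\X$ exist for all $t\ge0$ and satisfy P1 and P2.
\item For sufficiently small $\varepsilon$, the state does not leave $\X$ if (\ref{test}) holds with $d_0=\|\Theta\|+\max\{V_\Theta(0),q/\kappa_0\}^{1/2}$.
\end{enumerate}

\emph{Proof:} Put $s_i=\mu_i\T\hc$ and
\[
S=\sum_{i=0}^N\frac{w_i}{2\rho_i}\,s_i\,\ha\T G(z_i)\ha .
\]
By (\ref{BE})--(\ref{actor}) and the inequality $2\ha\T(\hc-\ha)\le\frac12\|\hc\|^2$,
\begin{align*}
2\hc\T\Gamma^{-1}\dot{\widehat\Theta}_c&=-2\sum_{i=0}^N\frac{w_i}{\rho_i}s_i\left(s_i+Q(z_i)\right)-S,\\
2\ha\T\dot{\widehat\Theta}_a&\le\frac{k_{a1}}2\|\hc\|^2-2k_{a2}\|\ha\|^2+S .
\end{align*}
The term $S$ cancels in the sum. Using (\ref{key}) with $v=\hc$ and $e_i=Q(z_i)$, we obtain
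\begin{equation}\label{energy}
\dot V_\Theta\le q-k\|\hc\|^2-2k_{a2}\|\ha\|^2-\chi\beta\,\hc\T\Gamma^{-1}\hc .
\end{equation}

For $t<t^*$, this gives $\dot V_\Theta\le q-\min\{\beta,2k_{a2}\}V_\Theta$, so $\|\ha\|\le C$. Together with Theorem 1(a), this bounds $\mu_0$ up to time $t^*$. By (\ref{low}), $\Gamma\ge\underline\gamma I$ at all times, for some $\underline\gamma>0$ independent of $\varepsilon$. Now (\ref{energy}) gives $\dot V_\Theta\le q-\kappa_0V_\Theta$ at all times, which proves (a).

We have $\|\tc\|\le\|\Theta\|+\sqrt{\overline\gamma V_\Theta}$ and $\|\ta\|\le\|\Theta\|+\sqrt{V_\Theta}\le d_0$. So Lemma 1(a) applies, and it yields (c) and the global existence in (b). For the solutions in (b), P1 follows from Theorem 1(b), and P2 follows from (\ref{main}) and $x\in\X$. \hfill$\blacksquare$

\emph{Remark 2 (Comparison of the Proofs):} The proof in \cite{RX} requires
\begin{equation}\label{old}
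k_{c2}>\frac{5k_{c1}}{4\gamma\underline\gamma c}+\frac{k_{a1}}{2c},
\end{equation}
as well as lower bounds on $k_{a2}$ and $\beta$ that involve the unknown $\|\Theta\|$. Condition (\ref{gc}) is weaker than (\ref{old}), and the other two are not needed. The expansion of the BE, the composite Lyapunov function with its cross terms, the nested compact sets, and the smallness of $\bar\varsigma$ all disappear from parts (a) and (b).

\emph{Remark 3 (Confinement of the State):} The hypothesis of part (b) is the intermediate claim that the proof in \cite{RX} sets out to derive. Part (b) thus applies under any supplementary condition that makes this claim true, and part (c) is one such condition. In (b) the mere boundedness of $x$ is immediate, but Lemma 1(b) sharpens it: for any $d>\|\Theta\|+\sqrt{q/\kappa_0}$, any $\bar\ell>\ell(d)$, and small $\varepsilon$, ultimately $V^*(x)\le\bar\ell$.

\emph{Remark 4 (Least-Squares Gain):} The single switch in C3 serves only to derive $\underline\gamma$. If $\underline\gamma I\le\Gamma\le\overline\gamma I$ is granted, as it is in \cite{RX}, then (\ref{main}) holds for any measurable $\chi(t)\in[0,1]$. Moreover, the Cauchy--Schwarz inequality gives $\mu_0\mu_0\T/\rho_0^2\le\Gamma^{-1}/(4\gamma)$. So if $4\gamma\beta\ge k_{c1}$, then $\Gamma$ is nondecreasing by (\ref{inv}), and one may take $\underline\gamma=\lambda_{\min}(\Gamma(0))$.

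Since $d_0\ge\|\Theta\|$, the test in Theorem 2(c) must tolerate the zero control, and it suits only plants whose drift already points inward. The next result handles unstable plants and gives accuracy as well as boundedness. Define the residual of the ideal weight by
\[
H(z)=\Theta\T\psi_x(z)\left[Az+BW\T\Phi(z)\right]-\tfrac14\Theta\T G(z)\Theta+Q(z).
\]
By (\ref{hjb}), it vanishes wherever $\varsigma_x=0$. Put
\begin{align*}
\omega&=\max_\K|H|+k_{a1}^{-1/2},\\
\omega_0&=\omega+\|\tW(0)\|+\|\tc(0)\|+\|\ta(0)\| .
\end{align*}

\emph{Theorem 3:} Consider the same closed loop under C1--C3 and A1 with a given $c$, but without (\ref{gc}). There are constants $\omega^*,C_0>0$, independent of $k_{a1}$, $Q$, $\varepsilon$, and the three initial errors in $\omega_0$, with the following property. Suppose that $\omega_0\le\omega^*$ and that (\ref{test}) holds with $d_0=C_0\omega_0$. Then for any $\bar\ell>\ell(C_0\omega)$ and all sufficiently small $\varepsilon$, the state stays in $\X$, P1 and P2 hold, and after a finite time independent of $\varepsilon$,
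\[
\|\tc\|\le C_0\omega,\qquad\|\ta\|\le C_0\omega,\qquad V^*(x)\le\bar\ell .
\]

\emph{Proof:} Take $\omega^*\le1$, so that $k_{a1}\ge1$. Up to (\ref{U}) below, $C$ and $\kappa$ are also independent of $k_{a1}$, $Q$, and the three initial errors. Let $D=\ha-\hc$ and $U=\tc\T\Gamma^{-1}\tc+\|D\|^2$. Then $\|\tc\|^2+\|\ta\|^2\le CU$ and $U(0)\le C\omega_0^2$. Substitution in (\ref{BE}) gives $\delta_i=\mu_i\T\tc+e_i$, where
\[
e_i=\tfrac14\ta\T G(z_i)\ta+H(z_i)-\Theta\T\psi_x(z_i)B\,\tW\T\Phi(z_i).
\]

Consider an initial subinterval of $[0,\tau)$ on which $U\le1$. There $u$, $\mu_i$, $\delta_i$, and, by (\ref{low}), $\Gamma^{-1}$ are bounded by $C$. Hence $\|\dot D+k_{a1}D\|\le C$, and
\[
\tfrac{\mathrm d}{\mathrm dt}\|D\|^2\le-k_{a1}\|D\|^2+C/k_{a1}.
\]
Adding (\ref{key}) with $v=\tc$ gives
\[
\dot U\le-2\kappa U+C\left(U^2+\omega^2+\|\tW\|^2\right).
\]
With these constants, fix $U_0=\min\{1,\kappa/C\}$. As long as $U\le U_0$, the term $CU^2$ is at most $\kappa U$. For small $\varepsilon$ with $\sqrt\varepsilon\le\omega^2$, (\ref{Werr}) and (\ref{cmp}) then yield
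\begin{equation}\label{U}
U(t)\le C\left(\omega^2+\omega_0^2e^{-\kappa t}\right).
\end{equation}
Choose $\omega^*$ so small that $U(0)$ and the right-hand side of (\ref{U}) are at most $U_0/2$. By continuity, (\ref{U}) holds on all of $[0,\tau)$. For a suitable $C_0$, both weight errors are thus at most $C_0\omega_0$ throughout, and at most $C_0\omega$ once $\omega_0^2e^{-\kappa t}\le\omega^2$. Lemma 1 and Theorem 1(b) give the remaining assertions. \hfill$\blacksquare$

\emph{Remark 5 (Exact Basis):} Suppose that $\varsigma\equiv0$ and that $\mu_1,\ldots,\mu_N$ span $\mathbb{R}^r$ when $\hW=W$ and $\ha=\Theta$. By continuity and $\Gamma\le\overline\gamma I$, the inequality in A1 holds with a fixed $c$ whenever $\tW$ and $\ta$ are small. After decreasing $U_0$, $\omega^*$, and $\varepsilon$, the proof uses it nowhere else, so A1 need not be assumed. Also $H=0$, and $\ell(d)\to0$ as $d\to0$. Hence Theorem 3 applies whenever $V^*(x(0))<\min_{\partial\X}V^*$, the initial errors are small, and $k_{a1}$ is large. Its ultimate bounds can then be made arbitrarily small by increasing $k_{a1}$ and decreasing $\varepsilon$.

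\section{Counterexample Study}\label{Sec5}

This section shows that the confinement hypothesis in Theorem 2(b) cannot be deleted. Let $\Phi:\mathbb{R}\to[0,1]$ be smooth, with $\Phi=0$ on $(-\infty,1]$ and $\Phi=1$ on $[2,\infty)$. Consider
\begin{equation}\label{ex}
\dot x=\Phi(x)+u,\qquad Q(x)=x^2,\qquad R=1,
\end{equation}
so that $n=m=1$ and $W=g=1$. The value function is smooth and is given by
\[
V_x^*(x)=2\Phi(x)+2\,\mathrm{sgn}(x)\sqrt{\Phi(x)^2+x^2},\qquad V^*(0)=0 .
\]
Indeed, this function solves (\ref{hjb}), and its policy produces the globally exponentially stable loop $\dot x=-\mathrm{sgn}(x)\sqrt{\Phi^2+x^2}$.

Take the exact basis $\psi=V^*$, so that $\Theta=1$ and $\varsigma=0$. Let $\tau_x\ge4$, $N=p=1$, and $z_1=3$, and initialize the stack with the exact sample $(3,1)$. The initial conditions are
\begin{gather*}
x(0)=\hx(0)=3,\qquad \hx_2(0)=\hW(0)=1,\\
\hc(0)=\ha(0)=0 .
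\end{gather*}
Conditions C1 and C2 hold. Zero initial NN weights are also used in the simulations of \cite{RX}.

\emph{Proposition 1:} In this example, for all positive gains and every $\varepsilon$, A1 holds with $c=1/(1+\gamma\overline\gamma)$, and $x(t)\ge3+t$ as long as the solution exists. If (\ref{gc}) holds, the solution exists for all $t\ge0$.

\emph{Proof:} Let $J$ be the maximal initial interval on which $x>2$ and $\mu_0,\mu_1>0$. On $J$ the extended state is $x_2\equiv1$, so the state estimation errors solve a homogeneous linear equation with zero initial value. Hence $\hx=x$, $\ox>2$, and $\ox_2=\Phi(\ox)=1$. It follows that $\hW\equiv1$ and
\[
\mu_i=\psi_x(z_i)\left(1-\tfrac12\psi_x(z_i)\ha\right),\qquad\psi_x(z_i)>1 .
\]
Since $\mu_i>0$ and $\delta_i\ge\mu_i\hc$, (\ref{critic}) gives $\dot{\widehat\Theta}_c\le h_c(t)\hc$ with $h_c$ continuous. Thus $\hc\le0$. Then (\ref{actor}) gives $\dot{\widehat\Theta}_a\le h_a(t)\ha$ with $h_a$ continuous, and thus $\ha\le0$. Consequently $u\ge0$, $\dot x\ge1$, and $\mu_i\ge1$ on $J$. So $J$ is the whole interval of existence, and $\mu_1^2/\rho_1\ge1/(1+\gamma\overline\gamma)$ on it. Under (\ref{gc}), Theorem 2(a) bounds the weights, $\Gamma^{-1}$, and hence $\dot x$, so the solution is global. \hfill$\blacksquare$

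All gain conditions of \cite{RX} can be met in this example. Fix $k_{c1}$, $k_{a1}$, $\gamma$, and $\overline\gamma$, and require $4\gamma\beta\ge k_{c1}$, so that $\underline\gamma=\Gamma(0)$ by Remark 4. Choose $k_{c2}$ to satisfy (\ref{old}). The lower bounds on $k_{a2}$ and $\beta$ are then fixed numbers, and these two gains can be taken above them. Yet $x(t)\to\infty$, contrary to \cite[Theorem 2]{RX}. The sign argument uses only $0<\Gamma\le\overline\gamma$, so it does not depend on how (\ref{gain}) is interpreted.

The step that fails in \cite{RX} is the last one. An upper bound for the Lyapunov derivative, which contains positive terms, is used there to conclude that the derivative is nonpositive and that the state stays in $\X$.

\section{Conclusion}\label{Sec6}

Under C1--C3, A1, and the single gain inequality (\ref{gc}), the NN weights in the scheme of \cite{RX} obey an energy estimate that does not involve the plant. For a fast observer, the conclusions of the original theorem then reduce to the confinement of the state. Confinement can fail under the original hypotheses, and it is guaranteed by the level set test as used in Theorems 2(c) and 3.

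These sufficient conditions are conservative. For unstable plants, it would be useful to describe a larger set of initial weights from which confinement is assured.

\end{document}
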